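\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{Speed limits for exact retrieval under a weak periodic stimulus in a two-pattern attractor neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast an attractor neural network with Metropolis dynamics can follow a weak stimulus of strength $h$ that alternates between two patterns. The pattern shown must be retrieved exactly, with probability at least $3/4$, at the end of each half-period. The fully connected Hebbian network needs a period exponentially long in $1/h$. We prove that the shortest period, over all sizes and all non-negative weightings of the Hebbian synapses, is $h^{-2+o(1)}$. With arbitrary symmetric couplings and thresholds it is of order $h^{-1}$.
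\end{abstract}

\section{Introduction}

Noise can help a multistable system to keep pace with a signal that is too weak to move it deterministically~\cite{SR}. When the system is made of many coupled units, their number sets the noise felt by the order parameter, and the response is best at a finite size. This is system size resonance~\cite{PZC}. De la Casa, Korutcheva, Parrondo and de la Rubia~\cite{source} found it in a Hopfield network~\cite{Hopfield} storing two patterns, by simulation and by a two-state approximation.

Their network must be large enough to feel the stimulus and small enough to cross the barrier between the patterns. A stimulus of strength $h$, in thermal units, cannot select a pattern with fewer than about $1/h$ neurons, and the barrier of a fully connected network is extensive~\cite{LLP}. Resonant retrieval therefore takes a time exponential in $1/h$. It is natural to ask how much of this slowness a better architecture could remove.

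In this Letter we answer the question for exact retrieval of two patterns. If the Hebbian synapses may be pruned or reweighted at will, the shortest period is $h^{-2+o(1)}$. An open chain attains the exponent, and no other wiring, of any size, improves on it. If the neurons may also have thresholds, the shortest period is of order $h^{-1}$. The Hebbian lower bound also holds when a fraction $O(h)$ of wrong bits is tolerated. It does not cover a fixed fraction of errors.

The closest general bounds have exponent one. They are the thermodynamic speed limit~\cite{SFS,VS}, which we use below, and the bound of the relaxation time by the susceptibility~\cite{AH}; see also~\cite{LSG}. The quadratic slowing down of the Ising chain is classical~\cite{Glauber}, and Skoge, Meir and Wingreen~\cite{SMW} compared chains, lattices and mean-field couplings as sensors. For ferromagnets on arbitrary graphs, Ding and Peres~\cite{DP} proved that mixing takes at least of order $\log N$ sweeps. A quadratic bound in the linear size, up to logarithms, is known on $\mathbb Z^d$~\cite{MSW}, but it depends on the lattice geometry. We know of no earlier bound with exponent above one that holds for every wiring. Ours also shows that any ferromagnet whose $N$ spins all agree with probability bounded below has relaxation time at least $N^{2-o(1)}$.

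\section{Model}

There are $N$ neurons $s_i=\pm1$ and two different patterns $\xi^1,\xi^2\in\{\pm1\}^N$. While pattern $\mu$ is shown, the energy in units of $k_BT$ is
\begin{equation}
{\cal H}_\mu(s)=-\sum_{i<j}J_{ij}s_is_j-\sum_i\theta_is_i-h\sum_i\xi^\mu_is_i ,\qquad h>0 .
\end{equation}
Time is continuous and measured in sweeps: each neuron flips at the Metropolis rate $\min(1,e^{-\Delta{\cal H}_\mu})$. The network starts in $\xi^2$. It is shown pattern 1 during $[0,T)$, pattern 2 during $[T,2T)$, and so on.

A \emph{general} network has arbitrary real couplings $J_{ij}$ and thresholds $\theta_i$. A \emph{Hebbian} network has
\begin{equation}\label{hebb}
\theta_i=0,\qquad J_{ij}=a_{ij}\,(\xi^1_i\xi^1_j+\xi^2_i\xi^2_j),\qquad a_{ij}\ge0 .
\end{equation}
It is \emph{uniform} if all the $a_{ij}$ are equal. The model of~\cite{source} is the uniform network with $a_{ij}=\beta/N$.

The network \emph{follows} the stimulus if, at the end of each half-period, its state equals the pattern just shown with probability at least $3/4$. We write $T_{\rm gen}(h)$, $T_{\rm Hebb}(h)$ and $T_{\rm unif}(h)$ for the infimum of the half-periods at which some network of the given class follows. The size, the patterns and all the parameters may depend on $h$.

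Call $i$ a \emph{distinct bit} if $\xi^1_i\ne\xi^2_i$, and let $n$ be the number of distinct bits. The network \emph{follows with error} $\varepsilon$ if, at the end of each half-period, the mean number of wrong distinct bits is at most $\varepsilon n$.

\section{Equilibrium states}

In a Hebbian network, Eq.~(\ref{hebb}) gives no coupling between a common bit and a distinct bit. This is the reason for the splitting of the free energy found in~\cite{source}, and it survives any rewiring. The distinct bits thus form a Markov process of their own.

Label them $1,\dots,n$ and put $\sigma_i=\xi^1_is_i$, so that the patterns become the constant configurations $+$ and $-$. Add a root vertex $0$ with $\sigma_0=+1$, and set $w_{ij}=4a_{ij}$ and $w_{0i}=2h$. An edge is \emph{cut} by $\sigma$ if its two ends disagree. Up to a constant, the energy under stimulus 1 is
\begin{equation}
U(\sigma)=\sum_{e\ \text{cut by}\ \sigma}w_e .
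\end{equation}
Stimulus 2 is obtained by reversing $\sigma_1,\dots,\sigma_n$. The equilibrium state is $\pi=e^{-U-F}$, where $F=-\log\pi(+)$.

For any law $p$ on configurations, let $S(p)$ be its entropy. Its free energy is
\[
\Phi(p)=\langle U\rangle_p-S(p)\ge-F ,
\]
and its \emph{activity} $A(p)$ is the mean total flip rate of $\sigma_1,\dots,\sigma_n$. The following estimate says that a network with a reliable equilibrium state has few mobile neurons in every state of low free energy. This includes the states visited while it changes pattern.

\begin{proposition}\label{activity}
Let $w_e\ge0$ be arbitrary weights on the pairs of $\{0,\dots,n\}$, and let $0<\rho\le1/e$. If $F\le\rho n$ and $\Phi(p)\le4\rho n$, then
\[
A(p)\le4n\rho\,\exp\!\big(6\log^{2/3}(1/\rho)\big).
\]
\end{proposition}

The proof uses the coupling of spins with percolation due to Fortuin, Kasteleyn, Edwards and Sokal~\cite{ES}. It also tracks the number of components as edges are added, an idea from network reliability~\cite{LP,Karger}.

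For a graph $\omega$ on $\{0,\dots,n\}$, let $k(\omega)$ count the components that do not contain the root. Let $\omega_t$ contain each edge $e$ independently with probability $1-e^{-tw_e}$, and put $K(t)=\E k(\omega_t)$. Thus $K(0)=n$ and $K(t)>0$. Exactly $2^{k(\omega)}$ configurations cut no edge of $\omega$, so $\E\,2^{k(\omega_1)}=\sum_\sigma e^{-U(\sigma)}=e^F$. By Jensen's inequality,
\begin{equation}\label{KF}
K(1)\le F/\log2 .
\end{equation}

\begin{lemma}\label{survival}
Let $\omega$ be a random graph with $\kappa=\E k(\omega)>0$. Let $z_e\ge0$ be random numbers that vanish unless $e$ joins two components of $\omega$, and put $z=\E\sum_ez_e$. Given $\omega$ and these numbers, add each edge $e$ independently with probability $1-e^{-z_e}$, obtaining $\omega'$. Then
\[
\E k(\omega')\ge\kappa\,e^{-2z/\kappa}.
\]
\end{lemma}

\begin{proof}
Let $C$ range over the non-root components of $\omega$, and let $z(C)$ be the sum of $z_e$ over the edges leaving $C$. The set $C$ is still a component of $\omega'$ with conditional probability $e^{-z(C)}$. An edge has two ends, so $\E\sum_Cz(C)\le2z$. Now apply Jensen's inequality to the probability measure $\kappa^{-1}\E\sum_C$.
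\end{proof}

\begin{lemma}\label{window}
For $0<\delta\le1$ we have $K(1-\delta)\le K(1)^{1-\sqrt\delta}\,n^{\sqrt\delta}$.
\end{lemma}

\begin{proof}
Let $W(t)$ be the mean total weight of the edges that join two components of $\omega_t$. Adding such an edge lowers $k$ by one, and adding any other edge leaves $k$ unchanged. Hence $K'=-W$.

Put $u(\delta)=\log[K(1-\delta)/K(1)]$, so that $u'(\delta)=W(1-\delta)/K(1-\delta)$. Apply Lemma~\ref{survival} to $\omega_{1-\delta}$, with $z_e=\delta w_e$ on the edges between components. The new components are distributed as those of $\omega_1$, so $u\le2\delta u'$. Therefore $u(\delta)/\sqrt\delta$ is non-decreasing, and $u(\delta)\le\sqrt\delta\,u(1)=\sqrt\delta\,\log[n/K(1)]$.
\end{proof}

\begin{lemma}\label{entropy}
For every law $p$ and every $0<\delta\le1$,
\[
S(p)\le(1-\delta/2)\langle U\rangle_p+e^{4/\delta}K(1-\delta)\log2 .
\]
\end{lemma}

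\begin{proof}
Put $t=1-\delta$, and let $Q$ be the law of $\omega_t$. Draw $\sigma$ from $p$, draw $\omega_t$ independently, and delete the edges cut by $\sigma$. Call the remaining graph $\omega$, and put $\kappa=\E k(\omega)$.

Given $\sigma$, the graph $\omega$ has law $e^{tU(\sigma)}Q(\omega)$ on the graphs with no cut edge. The mutual information between $\sigma$ and $\omega$ is at most the mean relative entropy of this conditional law with respect to $Q$, which equals $t\langle U\rangle_p$. Given $\omega$, there are at most $2^{k(\omega)}$ possible values of $\sigma$. Hence
\begin{equation}\label{S}
S(p)\le t\langle U\rangle_p+\kappa\log2 .
\end{equation}

Every cut edge joins two components of $\omega$. Restoring these edges, with $z_e=tw_e$, gives back a graph of law $Q$. By Lemma~\ref{survival}, $K(t)\ge\kappa\exp(-2\langle U\rangle_p/\kappa)$. So either $\kappa\le\delta\langle U\rangle_p/2$ or $\kappa\le e^{4/\delta}K(t)$. In both cases Eq.~(\ref{S}) gives the claim.
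\end{proof}

\begin{proof}[Proof of Proposition~\ref{activity}]
Equation~(\ref{KF}) and Lemma~\ref{window} give $K(1-\delta)\log2\le n\rho^{1-\sqrt\delta}$. By Lemma~\ref{entropy},
\[
\langle U\rangle_p\le\frac2\delta\Big(\Phi(p)+e^{4/\delta}n\rho^{1-\sqrt\delta}\Big).
\]
Put $\lambda=\log^{2/3}(1/\rho)\ge1$ and choose $\delta=1/\lambda$. Then
\[
\langle U\rangle_p\le2\lambda n\rho\,(4+e^{5\lambda})\le0.8\,n\rho\,e^{6\lambda}.
\]

It remains to pass from energy to activity. Let $d_i$ be the total weight of the edges at $i$, and $u_i(\sigma)$ the weight of those that are cut. Neuron $i$ flips at rate $\min(1,e^{2u_i-d_i})$. Treating $u_i\le1/2$ and $u_i>1/2$ separately shows that this rate is at most $e^{1-d_i}+2u_i$. Counting the isolated vertices of $\omega_1$ gives $\sum_ie^{-d_i}\le K(1)$, and clearly $\sum_iu_i\le2U$. With Eq.~(\ref{KF}),
\[
A(p)\le4F+4\langle U\rangle_p\le4n\rho\,e^{6\lambda}.\qedhere
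\]
\end{proof}

\section{Results}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, for all sufficiently small $h$,
\begin{align}
T_{\rm unif}(h)&\ge\exp\!\big(c\,h^{-1}\log(1/h)\big),\label{Tu}\\
\frac{\exp\!\big(-6\log^{2/3}(1/h)\big)}{24\,h^2}\le T_{\rm Hebb}(h)&\le\frac C{h^2},\label{Th}\\
\frac1{4h}\le T_{\rm gen}(h)&\le\frac Ch .\label{Tg}
\end{align}
Both upper bounds are attained with $2\le hN\le3$.
\end{theorem}

\begin{theorem}\label{errors}
Let $h,\varepsilon\le1/10$ and $\rho=h+2\varepsilon$. If a Hebbian network follows with error $\varepsilon$, then
\begin{equation}\label{tradeoff}
T\ge\frac{\exp\!\big(-6\log^{2/3}(1/\rho)\big)}{24\,h\rho}.
\end{equation}
\end{theorem}

We prove the lower bounds first and then build the networks.

\subsection*{Lower bounds}

We start with the speed limit of~\cite{SFS}, applied to the number $n_+$ of distinct bits that agree with $\xi^1$ (compare~\cite{VS}). For each transition that raises $n_+$, let $j^+$ be its probability flux and $j^-$ the reverse flux. Then
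\[
\frac{d\langle n_+\rangle}{dt}=\sum(j^+-j^-),\qquad A=\sum(j^++j^-).
\]
For a general network, $A$ still counts only the flips of distinct bits, and $\Phi$ denotes $\langle{\cal H}_\mu\rangle-S$. While the stimulus is constant, detailed balance gives
\[
-\frac{d\Phi}{dt}\ge\sum(j^+-j^-)\log\frac{j^+}{j^-}\ge2\sum\frac{(j^+-j^-)^2}{j^++j^-}.
\]
Under either notion of following, $\langle n_+\rangle$ changes by at least $n/2$ in each half-period. Let $\Sigma_r$ be the total decrease of $\Phi$ inside the first $r$ half-periods. The Cauchy--Schwarz inequality, over transitions and over time, yields
\begin{equation}\label{speed}
\Big(\frac{rn}2\Big)^2\le\frac{\Sigma_r}2\int_0^{rT}A\,dt .
\end{equation}
Each switch of the stimulus changes $\Phi$ by at most $2hn$.

\paragraph{General networks.}
Since $\Phi$ is bounded below, $\Sigma_r\le2hnr+{\rm const}$. Also $A\le n$. Letting $r\to\infty$ in Eq.~(\ref{speed}) gives $T\ge1/(4h)$.

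\paragraph{Hebbian networks.}
The rate at which a spin turns to $+1$ increases with the other spins, and the rate at which it turns to $-1$ decreases with them. The dynamics therefore preserves stochastic order~\cite{Liggett}. It starts in the lowest configuration, so its law at time $T$ is dominated by $\pi$.

If the network follows, then $\pi(+)\ge3/4$. Since $\pi(-)=e^{-2hn}\pi(+)\le1/4$, we get
\begin{equation}\label{size}
hn\ge\tfrac12\log3>\tfrac12,\qquad F\le\log\tfrac43\le hn .
\end{equation}
In this case put $\rho=h$.

If it follows with error $\varepsilon$, the numbers $\varepsilon_i=\pi(\sigma_i=-1)$ have sum at most $\varepsilon n$. Each is at most $1/2$, by Griffiths' inequality. The FKG inequality~\cite{Liggett} gives $e^{-F}\ge\prod_i(1-\varepsilon_i)\ge e^{-2\varepsilon n}$. In this case put $\rho=h+2\varepsilon$.

In both cases $F\le\rho n$ and $h\le\rho\le1/e$. Take $r=\lceil\rho/h\rceil\le2\rho/h$. Initially $\Phi=U(-)=2hn$, so during the first $r$ half-periods
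\[
-\rho n\le\Phi\le2hnr\le4\rho n,\qquad\Sigma_r\le2hnr+\rho n\le3hnr .
\]
Proposition~\ref{activity} applies at all these times, and Eq.~(\ref{speed}) becomes
\[
\frac{n^2}4\le6\,Tn^2h\rho\,\exp\!\big(6\log^{2/3}(1/\rho)\big).
\]
This proves Theorem~\ref{errors} and the lower bound in Eq.~(\ref{Th}).

For exact retrieval the initial condition is immaterial. Suppose that some law, such as the periodic steady state, puts mass $3/4$ on $\xi^2$ at the start of a half-period of stimulus 1 and on $\xi^1$ at its end. Then the process started at $-$ ends at $+$ with probability at least $2/3$. This gives $F\le2hn$, and the argument with $r=1$ and $\rho=2h$ gives the same lower bound up to a constant factor.

\paragraph{Uniform networks.}
Let $w$ be the common value of the $w_{ij}$, $i,j\ge1$. From $\pi(+)\ge3/4$ and the configurations with one error we get $ne^{-w(n-1)-2h}\le1/3$. Hence $w(n-1)\ge\log n$.

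To reach $+$, the process must enter the set $G$ where $n_+=\lfloor n/2\rfloor$. On this set $U\ge w(n^2-1)/4\ge(n/4)\log n$. Before time $T$ the law of the process is at most $\pi/\pi(-)$ pointwise. By detailed balance, the flux into $G$ is then at most $n\pi(G)/\pi(-)$. Thus
\[
3/4\le T\,n\,2^ne^{2hn}n^{-n/4}.
\]
Equation~(\ref{Tu}) follows, because $n>1/(2h)$ by Eq.~(\ref{size}).

\subsection*{Networks that attain the bounds}

Take $\xi^1=+$ and $\xi^2=-$, so that $n=N$. Let $\pi_0$ be the equilibrium state without stimulus. Its relaxation time $\tau$ is the least constant such that, for every function $\varphi$,
\[
\Var_{\pi_0}\varphi\le\tau\,{\cal E}(\varphi),\qquad
{\cal E}(\varphi)=\sum_{\{s,s'\}}\min\big(\pi_0(s),\pi_0(s')\big)\big(\varphi(s)-\varphi(s')\big)^2 .
\]
The sum runs over pairs that differ by one flip.

\begin{lemma}\label{follow}
Suppose that $\pi_0(+),\pi_0(-)\ge0.45$ and $2\le hN\le B$. There is a constant $C_B$, depending only on $B$, such that for $T\ge C_B\tau$ the state equals the pattern shown with probability at least $0.79$, from time $C_B\tau$ after each switch until the next switch.
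\end{lemma}

\begin{proof}
Let $\pi_\mu$ be the equilibrium state under stimulus $\mu$. It is $\pi_0$ reweighted by $e^{-2h}$ for each wrong bit. Hence
\[
\pi_\mu(\xi^\mu)\ge\frac{0.45}{1-0.45(1-e^{-4})}>0.8,\qquad e^{-2B}\le\frac{\pi_\mu}{\pi_0}\le e^{2B}.
\]
The second bound shows that the relaxation time under either stimulus is at most $e^{4B}\tau$.

For the current law $p$, put $\chi=\sum_sp(s)^2/\pi_\mu(s)$. Initially $\chi\le3e^{4B}$. Between switches, $\chi-1$ decays at rate at least $2e^{-4B}/\tau$, and a switch multiplies $\chi$ by at most $e^{4B}$. Choose $C_B$ so that time $C_B\tau$ takes $\chi$ from $3e^{4B}$ down to $1+4\cdot10^{-4}$. By induction, $\chi\le3e^{4B}$ after every switch. At the stated times, the total variation distance from $\pi_\mu$ is therefore at most $\frac12\sqrt{\chi-1}\le0.01$.
\end{proof}

It now suffices to find networks with $\pi_0(\pm)\ge0.45$ and with $\tau=O(N^2)$ and $\tau=O(N)$, respectively.

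\paragraph{A Hebbian network.}
Take an open chain in which each domain wall has Boltzmann weight $q=1/(10N)$. The walls are independent under $\pi_0$, so $\pi_0(\pm)=\frac12(1+q)^{1-N}\ge0.45$. We bound $\tau$ by the usual path argument.

Let $s^{(i)}$ be $s$ with its first $i$ entries set to $+1$. Then
\[
\Var_{\pi_0}\varphi\le\big\langle(\varphi(s)-\varphi(+))^2\big\rangle_{\pi_0}
\le N\sum_{i=1}^N\big\langle(\varphi(s^{(i-1)})-\varphi(s^{(i)}))^2\big\rangle_{\pi_0}.
\]
Step $i$ contributes only if $s_i=-1$. The pair $\{s^{(i-1)},s^{(i)}\}$ then determines, and is determined by, the index $i$ and the tail $(s_{i+1},\dots,s_N)$. Let $P$ be the probability of $s_i=-1$ together with this tail.

For $i\ge2$ we have $\pi_0(s^{(i)})\ge\pi_0(s^{(i-1)})=q(1+q)^{1-i}P$. For $i=1$ both probabilities are at least $qP$. So each pair has weight at least $0.9\,qP$ in ${\cal E}$, and $\tau\le N/(0.9\,q)\le12N^2$. This proves the upper bound in Eq.~(\ref{Th}).

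\paragraph{A network with thresholds.}
The chain is slow because only one neuron moves at a time. We now let a small set of control neurons steer a large set of independent ones, as in simulated tempering~\cite{MP}. Thresholds are used to cancel the barrier.

Fix an integer $\ell\ge1$. Take $m=\ell^2$ neurons $x_i=\pm1$ and $Y=20\ell-2$ control neurons, written as bits $b_a\in\{0,1\}$. For $y=0,\dots,Y$, put $\alpha_y=\pi(y+1)/(40\ell)$, where $\pi=3.14\ldots$ Let $P_y$ be the product law under which $x_i=+1$ with probability $\sin^2\alpha_y$. Put $\nu(0)=\nu(Y)=0.46$, and $\nu(y)=\nu_*=0.08/(Y-1)$ for the other values of $y$. The function
\[
V_y(x)=-\log[\nu(y)P_y(x)]=-\log(\tan\alpha_y)\sum_ix_i+{\rm const}(y)
\]
is affine in $x$. Consequently,
\begin{equation}\label{control}
{\cal H}_0=V_0(x)+\sum_{a=1}^Yb_a\big[V_a(x)-V_{a-1}(x)\big]+\Lambda\sum_{a<a'}(1-b_a)b_{a'}
\end{equation}
is an energy with pair couplings and thresholds. All its couplings are non-negative, so only the thresholds make it non-Hebbian.

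The last sum in Eq.~(\ref{control}) counts the \emph{inversions} of $b$. A state without inversions has $b=(1,\dots,1,0,\dots,0)$, with $y$ ones, and has energy $V_y(x)$. As $\Lambda\to\infty$, the law $\pi_0$ tends to $\nu(y)P_y(x)$ on these states. In particular,
\[
\pi_0(\pm)\to0.46\cos^{2m}\alpha_0\ge0.46\,(1-m\alpha_0^2)>0.45 .
\]

The generator also converges. In the limit no move increases the number of inversions, so the generator is block triangular. A state with inversions can lose some at rate one, by turning on its first zero bit. By Gershgorin's theorem, the blocks with inversions have only eigenvalues of real part at most $-1$. The remaining block is the Metropolis chain for $\nu(y)P_y(x)$, whose moves are flips of the $x_i$ and steps $y\to y\pm1$. Let $\tau_*$ be its relaxation time. By continuity of eigenvalues, $\tau\le2\max(1,\tau_*)$ for all large finite $\Lambda$.

We estimate $\tau_*$ by a standard decomposition (compare~\cite{JSTV}). Let $\bar\varphi_y$ and $v_y$ be the mean and the variance of $\varphi(y,\cdot)$ under $P_y$, and put
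\[
g_y=\sum_x\min\big(P_y(x),P_{y+1}(x)\big)\big(\varphi(y,x)-\varphi(y+1,x)\big)^2 .
\]
Independent Metropolis spins have relaxation time at most one. Hence
\[
{\cal E}(\varphi)\ge\sum_y\nu(y)v_y+\nu_*\sum_yg_y .
\]
Neighbouring laws overlap, since by Cauchy--Schwarz
\[
\sum_x\min(P_y,P_{y+1})\ge\frac12\Big(\sum_x\sqrt{P_yP_{y+1}}\Big)^2=\frac12\cos^{2m}\alpha_0\ge\frac13 .
\]
Insert $\varphi(y,x)$ and $\varphi(y+1,x)$ between $\bar\varphi_y$ and $\bar\varphi_{y+1}$, and sum against this overlap. The result is $(\bar\varphi_y-\bar\varphi_{y+1})^2\le9(v_y+v_{y+1}+g_y)$. Therefore
\[
\Var\varphi\le\sum_y\nu(y)v_y+Y\sum_y(\bar\varphi_y-\bar\varphi_{y+1})^2\le\Big(1+\frac{18Y}{\nu_*}\Big){\cal E}(\varphi).
\]
Thus $\tau=O(Y^2)=O(N)$, where $N=\ell^2+20\ell-2$. For small $h$ we can choose $\ell$ with $2\le hN\le3$. Lemma~\ref{follow} gives the upper bound in Eq.~(\ref{Tg}), and the proof of Theorem~\ref{main} is complete.

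The choice $\xi^2=-\xi^1$ is only a convenience. One may append any number $N_c\ge3/h$ of common bits, coupled strongly and uniformly among themselves. They start in their correct state and feel a constant stimulus. By monotonicity they are all correct, at any given time, with at least the equilibrium probability, which exceeds $0.99$ for strong coupling. Taking $B$ large enough, we obtain both upper bounds for patterns that differ in any fixed positive fraction of their bits, up to rounding. The constant $C$ then depends on that fraction.

\subsection*{Relaxation of ordered ferromagnets}

Proposition~\ref{activity} also has a consequence that involves no stimulus.

\begin{corollary}
Fix $\gamma>0$. Consider a zero-field Ising model on $N$ spins with arbitrary non-negative pair couplings. If all the spins agree with probability at least $\gamma$, and $N$ is large enough in terms of $\gamma$, then the Metropolis relaxation time satisfies
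\[
\tau\ge c_\gamma N^2\exp\!\big(-6\log^{2/3}N\big),
\]
where $c_\gamma>0$ depends only on $\gamma$.
\end{corollary}

\begin{proof}
Use one spin as the root. By spin-flip symmetry, $F\le\log(1/\gamma)$. Apply Proposition~\ref{activity} to $p=\pi$, for which $\Phi=-F\le0$, with $\rho=[1+\log(1/\gamma)]/(N-1)$. Including the root, the mean total flip rate is at most $C_\gamma\exp(6\log^{2/3}N)$. For $M=\sum_is_i$, the form ${\cal E}(M)$ is twice this rate, whereas $\Var M\ge\gamma N^2$.
\end{proof}

The chain above shows that the exponent 2 cannot be increased when $\gamma\le0.9$.

\section{Conclusions}

We have determined how far the resonance of~\cite{source} can be accelerated when two patterns are to be retrieved exactly. Rewiring the Hebbian synapses reduces the period from exponential to quadratic in $1/h$, and the exponent can be reduced no further by this means. Thresholds reduce it to linear, which is optimal for all symmetric couplings. Both constructions use of order $1/h$ neurons.

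The results can be restated in terms of the signal amplification $\eta$ of~\cite{source}, the power of the overlap at the driving frequency divided by $h^2$. The overlap is bounded, so $\eta=O(h^{-2})$. By Lemma~\ref{follow}, our networks reach this order once $T\ge10\,C_B\tau$. Among networks that follow at a large half-period $T$, the best amplification is therefore $O(\log^2T)$ in the uniform class, $T^{1+o(1)}$ in the Hebbian class, and of order $T^2$ in the general class.

The Hebbian lower bound needs accurate retrieval. Theorem~\ref{errors} gives the exponent 2 for errors $\varepsilon=O(h)$, and the exponent $1+a$ for $\varepsilon=h^a$ with $0<a<1$. For a fixed error such as $\varepsilon=1/4$, which is closer to the simulations of~\cite{source}, our arguments only place the shortest Hebbian half-period between $1/(4h)$ and $C/h^2$. We expect the exponent to be 2 there as well, but have not proved it.

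\end{document}
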